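# Sharp causal bounds can be estimated uniformly if and only if they are integrals of binary-outcome bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sharp bounds on average causal effects on a bounded real outcome, in experiments with finitely many principal strata. Chen, Cui and Yang (2024) proposed dichotomizing the outcome at every threshold, solving the binary Balke–Pearl program, and integrating. We prove that this construction is sharp in a given design if and only if the sharp bound has a uniformly consistent estimator, of any kind. When it is sharp, one linear-fractional program estimates the bound at rate $n^{-1/2}$, with no smoothness or margin condition. When it is not, the minimax risk tends to a positive constant, which we identify. Over sufficiently large Sobolev balls of order $\beta$, the minimax rate is then exactly $(n\log n)^{-\beta/(2\beta+1)}$. No intermediate case exists. Truncation by death belongs to the first class. For population effects under noncompliance, a system of linear equations determines the class. In the Balke–Pearl model the construction is not sharp, and no estimator of the sharp bound has a smaller limiting worst-case error than one that ignores the instrument.

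## 1 Introduction

A randomized experiment may fail to identify a causal effect because subjects die before the outcome is recorded, or because they do not take the assigned treatment. Principal stratification (Frangakis and Rubin, 2002) treats both problems alike. Each observed outcome distribution is a mixture over latent strata, and the effect is bounded by optimizing over the ways of separating the mixtures.

For truncation by death, Zhang and Rubin (2003), Imai (2008) and Lee (2009) obtained sharp bounds by trimming. For noncompliance with a binary outcome, Balke and Pearl (1997) obtained them by linear programming, and Sachs et al. (2023) extended that method to many discrete models. Kitagawa (2021) treated continuous outcomes with a binary instrument, using envelopes of densities. Chen, Cui and Yang (2024) sought one method for all such problems: write each mean as an integral of tail probabilities, and bound the integrand by the binary program. Levis et al. (2023) also used dichotomization in the instrumental variable model.

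Estimation has been studied separately. Ji, Lei and Spector (2023) used duality to construct uniformly valid one-sided confidence bounds. Voronin (2025) obtained pointwise consistency with uniform one-sided control. Semenova, Khandamiryan and Korobka (2026) gave efficient estimators under sample selection. In the general models of Navjeevan, Pinto and Santos (2023), they treated finite outcomes and proved pointwise consistency for continuous ones. Mirzanejad (2026) showed that arbitrarily small changes of the outcome can turn a point-identified instrumental variable effect into an interval of length one.

However, these results do not say in which designs integration over thresholds is sharp, or in which designs the sharp bound can be estimated with a uniform two-sided guarantee. We show that the two questions have the same answer. Our contributions are as follows.

1. We prove this equivalence for every linear design and every linear-fractional mean target.
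2. We show that the resulting classification is decidable, and we work it out for truncation by death and for population effects under noncompliance.
3. We find the exact limit of the minimax risk in every design.
4. Whenever threshold integration is not sharp, we find the minimax rate under smoothness and an estimator that attains it.

Several tools are borrowed. Donoho (1988) showed that discontinuous functionals of a density may permit only one-sided inference. Polynomial approximation and moment matching for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Han, Jiao and Mukherjee (2020) established the rate $(n\log n)^{-\beta/(2\beta+1)}$ for the $L_1$ norm in white noise. The new step here is that every failure of threshold integration produces an $L_1$ norm inside the sharp bound.

Section 2 describes the problem and Section 3 states the equivalence. Section 4 classifies the standard designs, and Section 5 treats estimation. Section 6 gives examples and Section 7 concludes. All proofs are in Appendix A.

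## 2 The bounding problem under principal stratification

Potential outcomes take values in $[0,1]$. There are finitely many principal strata, with vector of proportions $\pi$. A *component* $j\in\{1,\dots,J\}$ is a stratum $g$ together with a potential outcome $Y(d)$ that this stratum reveals in at least one arm. Table 1 shows the components of two standard designs.

**Table 1.** Strata and the potential outcomes they reveal.

| Response to $Z=1,0$ | Truncation by death | Noncompliance |
|---|---|---|
| $(1,1)$ | always-survivor: $Y(1)$ in arm 1, $Y(0)$ in arm 0 | always-taker: $Y(1)$ in both arms |
| $(1,0)$ | protected: $Y(1)$ in arm 1 | complier: $Y(1)$ in arm 1, $Y(0)$ in arm 0 |
| $(0,1)$ | harmed: $Y(0)$ in arm 0 | defier: $Y(0)$ in arm 1, $Y(1)$ in arm 0 |
| $(0,0)$ | doomed: none | never-taker: $Y(0)$ in both arms |

Let $\mu_j(\cdot)=\Pr\{G=g,\ Y(d)\in\cdot\}$, where $G$ is the subject's stratum, and let $\mu=(\mu_1,\dots,\mu_J)$. We observe $Y$ and a cell $O\in\{1,\dots,K\}$ that records all the discrete variables. Let $A_{oj}$ be the probability that a subject of stratum $g$ falls in cell $o$ and reveals $Y(d)$. The law of $(O,Y)$, written as a vector of $K$ measures on $[0,1]$, is then $P=A\mu$. The total masses of the components are a linear function $B\pi$ of the proportions.

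A cell with an undefined outcome receives a component of its own, which has the mass of that cell and an arbitrary dummy outcome. This affects neither the bounds nor what can be estimated. Discrete covariates are included in both the stratum and the cell.

**Assumption 1 (Linear design).** The matrices $A$ and $B$ are known and nonnegative, and the columns $a_1,\dots,a_J$ of $A$ are nonzero. The proportions lie in a known compact polytope $\Pi$, on which $\mathbf 1\cdot AB\pi=1$. For some $\pi\in\Pi$, every coordinate of $B\pi$ is positive. The model consists of all *admissible* pairs $(\pi,\mu)$, namely those with $\pi\in\Pi$, $\mu\ge0$ and $\mu([0,1])=B\pi$.

Monotonicity, and bounds on the share of subjects who violate it, are choices of $\Pi$. We write $\mathcal P$ for the set of laws $A\mu$ of admissible pairs.

**Assumption 2 (Mean target).** For known vectors $c,h,q$, the target is
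$$
\psi(\pi,\mu)=\frac{c\cdot m(\mu)+h\cdot\pi}{q\cdot\pi},\qquad m(\mu)=\int y\,\mu(dy),
$$
where $0<q_0\le q\cdot\pi\le q_1$ on $\Pi$.

This covers population effects, and effects in a stratum whose share is at least $q_0$. We consider upper bounds, since lower bounds follow by a change of sign. A potential outcome that a stratum never reveals is set to whichever of $0$ and $1$ makes the target larger, and so enters through $h$. The sharp upper bound is
$$
U(P)=\max\{\psi(\pi,\mu):(\pi,\mu)\text{ admissible},\ A\mu=P\}.
$$

We will use a dual form of $U$. For $w\in\mathbb R^J$ and $p$ in the cone $A\mathbb R_+^J$, let
$$
\phi(w,p)=\max\{w\cdot x:x\ge0,\ Ax=p\}.
$$
If $P$ has density $p(y)$ with respect to a measure $\sigma$, define
$$
\Phi(\lambda,P)=\int\phi\big(yc-\lambda,p(y)\big)\,\sigma(dy),\qquad
H(\lambda,z)=\max_{\pi\in\Pi}\frac{z+\lambda\cdot B\pi+h\cdot\pi}{q\cdot\pi},
$$
and put $F(\lambda,P)=H(\lambda,\Phi(\lambda,P))$. By homogeneity, the choice of $\sigma$ does not matter.

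**Proposition 2.1.** *Under Assumptions 1–2, there is a compact cube $\Lambda\subset\mathbb R^J$ such that*
$$
U(P)=\min_{\lambda\in\Lambda}F(\lambda,P)\qquad\text{for all }P\in\mathcal P. \tag{2.1}
$$

The proof is in Appendix A.1. Formula (2.1) is Lagrangian duality. What we need from it is that one cube serves for all $P$.

## 3 Nonparametric bounds in a general design

If the outcome is binary and $\pi$ is given, the sharp bound is the value of the linear program
$$
u(\pi,b)=\max\Big\{\frac{c\cdot x+h\cdot\pi}{q\cdot\pi}:\ 0\le x\le B\pi,\ Ax=b\Big\}, \tag{3.1}
$$
where $b_o=\Pr(O=o,Y=1)$.

For a general outcome, put $b_P(t)=P((t,1])$. Let $\Pi_P$ be the set of $\pi\in\Pi$ such that $AB\pi=P([0,1])$ and (3.1) is feasible at $b_P(t)$ for every $t\in[0,1]$. The *threshold bound* is
$$
T(P)=\sup_{\pi\in\Pi_P}\int_0^1u\big(\pi,b_P(t)\big)\,dt. \tag{3.2}
$$
Taking $x=\mu((t,1])$ shows that $T\ge U$. Formula (3.2) follows Section 3 of Chen, Cui and Yang (2024), where the proportions are held fixed in the program and optimized afterwards. Optimizing them separately at each threshold can only increase the bound.

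Given $n$ independent observations, define the minimax risk
$$
R_n=\inf_{\hat U}\sup_{P\in\mathcal P}E_P|\hat U-U(P)|.
$$
For an integer $\beta\ge1$, let $R_n(\beta,M)$ be the same risk over those $P\in\mathcal P$ whose Lebesgue density satisfies $\sum_{k=0}^\beta\|p^{(k)}\|_{L_2}\le M$.

Two more definitions are needed. First, call $\lambda$ *flat* if $p\mapsto\phi(yc-\lambda,p)$ is linear on $A\mathbb R^J_+$ for every $y\in[0,1]$. Second, for admissible $(\pi,\mu)$, let
$$
V(\mu)=\sup\Big\{\psi(\pi',\nu):\ (\pi',\nu)\text{ admissible},\ \ \nu=\sum_{j=1}^J\nu^j,\ \ \nu^j\ge0,\ \ A\nu^j=a_j\mu_j\Big\},
$$
where each $\nu^j$ is a vector of $J$ measures. To interpret $V$, imagine that each outcome carries the label of its component in remote decimal places, and that the analyst is not told what these digits mean. The sharp bound would then be close to $V(\mu)$. Clearly $\psi(\pi,\mu)\le V(\mu)\le U(A\mu)$. Put
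$$
\Gamma=\sup_{(\pi,\mu)\text{ admissible}}\{U(A\mu)-V(\mu)\}. \tag{3.3}
$$

**Theorem 3.1.** *Under Assumptions 1–2, the following are equivalent.*

- *(a) $T(P)=U(P)$ for every $P\in\mathcal P$.*
- *(b) $R_n=O(n^{-1/2})$.*
- *(c) $R_n\to0$.*
- *(d) For some integer $\beta\ge1$ and all sufficiently large $M$, $R_n(\beta,M)=O(n^{-1/2})$.*
- *(e) $\Gamma=0$.*
- *(f) For every $P\in\mathcal P$, the minimum in (2.1) is attained at a flat $\lambda$.*

The proof is in Appendix A.3. We call a design and target *threshold-exact* when these conditions hold.

The main implications are that (c) and (d) each imply (a). They place no restriction on the estimator, which may use the whole outcome distribution in any way. Its existence nevertheless forces the sharp bound to equal (3.2). Threshold integration therefore computes every sharp bound in this class that can be estimated uniformly.

**Proposition 3.1.** *The supremum in (3.3) may be restricted to $\mu$ supported on at most $r_0$ points, where $r_0$ is the number of extreme rays of the cone $\{(x,z)\ge0:Ax=Az\}$. In particular, for rational $A,B,\Pi,c,h,q$, it is decidable whether the problem is threshold-exact.*

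The proof is in Appendix A.4. Much simpler tests are available in the standard designs.

## 4 Nonparametric bounds with truncation by death or noncompliance

### 4.1 Truncation by death and monotone compliance

**Theorem 4.1.** *Suppose that the columns of $A$ become linearly independent once positive multiples of one another are identified. Then the problem is threshold-exact for every $\Pi$ and every target satisfying Assumptions 1–2.*

The proof is in Appendix A.5. Under truncation by death, each component appears in a single cell. Theorem 4.1 therefore applies with any number of arms, any discrete covariates and any linear restrictions on the proportions, with or without monotonicity. It covers the always-survivor, protected and harmed strata.

With covariates, the supremum in (3.2) is taken after aggregation. Optimizing within each covariate group can give the wrong endpoint (Freiman and Small, 2014; Semenova, Khandamiryan and Korobka, 2026).

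The theorem also covers noncompliance under the monotonicity conditions of Imbens and Angrist (1994) and Heckman and Pinto (2018). There, the sets of arms in which the various strata take a given treatment are nested.

### 4.2 Noncompliance without monotonicity

Let the instrument $Z$ and the treatment $D$ be finite-valued. Suppose that $Z$ is randomized with known positive probabilities and satisfies the exclusion restriction. A stratum is a map $g$ from instrument values to treatments. Let $\Pi$ be any polytope of proportions, and let $\mathcal G$ be the set of strata that can have positive probability. The target is $\sum_d\alpha_dE\{Y(d)\}$. Write $\alpha_d^+=\max(\alpha_d,0)$.

**Theorem 4.2.** *This problem is threshold-exact if and only if, for every $d$ with $\alpha_d\ne0$, there are real weights $w_{zd}$ such that*
$$
\sum_{z:\,g(z)=d}w_{zd}=1\qquad\text{for every }g\in\mathcal G\text{ that takes the value }d. \tag{4.1}
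$$
*In that case*
$$
U(P)=\sum_d\Big[\alpha_d^+-\sum_zw_{zd}\,E\big\{(\alpha_d^+-\alpha_dY)\,1(D=d)\mid Z=z\big\}\Big]. \tag{4.2}
$$
*For the average effect of a binary treatment, with at least two instrument values and unrestricted proportions, $\Gamma=1$.*

The proof is in Appendix A.6. Thus, whenever the sharp bound on a population effect can be estimated uniformly, it is affine in the observed law.

Condition (4.1) is a point-identification condition of the kind studied by Heckman and Pinto (2018) and Navjeevan, Pinto and Santos (2023), applied to the subjects who ever take $d$. The generalized monotonicity of Bai et al. (2024) corresponds to weights that form a unit vector.

## 5 Estimation

Assumptions 1–2 hold throughout this section. Constants $C$ depend only on the design and target, and in Theorem 5.3 also on $\beta$ and $M$.

For $\delta\ge0$, define $T_\delta$ as in (3.2), but require the equations $Ax=b_P(t)$ and $AB\pi=P([0,1])$ to hold only within $\delta$ in each coordinate. Let $\mathbb P_n$ be the empirical law and let $\hat\delta$ be the least tolerance at which its program is feasible. Put $\hat T=T_{\hat\delta}(\mathbb P_n)$. Since $b_{\mathbb P_n}$ is a step function, this is a linear-fractional program with $O(n)$ variables.

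**Theorem 5.1.** *In every design, $\sup_{P\in\mathcal P}E_P|\hat T-T(P)|\le Cn^{-1/2}$.*

The next result gives the limiting worst-case error for the sharp bound itself.

**Theorem 5.2.** *In every design and for every $n$,*
$$
\frac\Gamma2\le R_n\le\frac\Gamma2+Cn^{-1/3}.
$$

In the Balke–Pearl model, Theorems 4.2 and 5.2 give $R_n\ge1/2$ for all $n$. The interval of Manski (1990), which ignores the instrument, has length one and contains $U(P)$. Its estimated midpoint is therefore asymptotically minimax.

Smoothness restores consistency. We estimate $\Phi(\lambda,P)$ by replacing $\phi$, near a pilot estimate of the density, with a polynomial of degree proportional to $\log n$. The polynomial is estimated without bias, and the result is substituted in (2.1).

**Theorem 5.3.** *In every design, for every integer $\beta\ge1$, every $M$ and all $n\ge2$,*
$$
R_n(\beta,M)\le C(n\log n)^{-\beta/(2\beta+1)}.
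$$
*If condition (f) of Theorem 3.1 fails, then for every such $\beta$ and all sufficiently large $M$,*
$$
R_n(\beta,M)\asymp(n\log n)^{-\beta/(2\beta+1)}\qquad(n\to\infty).
$$

The three theorems are proved in Appendices A.7–A.9. Their proofs do not use Theorem 3.1.

## 6 Examples

### 6.1 The average causal effect

Let $Z$ and $D$ be binary, and let half the subjects be compliers and half defiers. Each potential outcome is a fair coin on $\{0,1\}$ for compliers and equals $1/2$ for defiers.

For either treatment, the outcome laws in the two arms have disjoint supports. The data therefore exclude always-takers and never-takers, and the identified set for the average effect is $\{0\}$.

After dichotomization at any $t\in[0,1)$, always-takers and never-takers may have any common share $s\in[0,1/4]$, and the binary bounds are $\pm s$. Threshold integration gives $[-1/4,1/4]$, whether $s$ is optimized inside or outside the integral. The sharpness claim for this effect in Appendix B of Chen, Cui and Yang (2024) therefore does not hold in general. By Theorem 3.1, no replacement can be both sharp and uniformly estimable.

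### 6.2 The complier average causal effect

Suppose only that the complier share is at least $q_0$, where $q_0\le1/4$. Take half compliers and half defiers, with all outcomes fair coins. The constraints defining $V$ force $\nu=\mu$, so $V(\mu)=0$.

The same observed law arises with a quarter of the subjects in each stratum. Set $Y(1)=0$ for always-takers, $Y(0)=1$ for never-takers, and $(Y(1),Y(0))=(1,0)$ for the rest. The complier effect is now one. Hence $\Gamma\ge1$, and the problem is not threshold-exact.

### 6.3 An ordered treatment

Let $Z$ be binary and $D\in\{0,1,2\}$, and assume $g(0)\le g(1)$. Condition (4.1) holds for $d=0$ and $d=2$. For $d=1$ it requires $w_{01}=w_{11}=w_{01}+w_{11}=1$, which is impossible. In the same experiment, the sharp bounds on $E\{Y(2)-Y(0)\}$ can thus be estimated at rate $n^{-1/2}$, while those on $E\{Y(1)-Y(0)\}$ have no uniformly consistent estimator.

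## 7 Discussion

For a bounded outcome in a linear design, reducing the sharp bound to binary programs and estimating it uniformly are possible in exactly the same cases. In the remaining cases an analyst can estimate a valid outer bound, such as $T$, at the parametric rate. Alternatively, the analyst can assume smoothness and estimate the sharp bound at the rate of Theorem 5.3.

Our lower bounds concern the worst-case error in estimating an endpoint. They do not rule out conservative confidence bounds, or faster rates under a margin condition.

The model has finitely many cells and known assignment probabilities. It also places no restriction on outcome distributions across strata. Continuous covariates and stochastic dominance assumptions are therefore not covered.

## Appendix A. Proofs of theoretical results

We use the bound of Hoffman (1952). For each matrix $W$ there is a constant $C$, independent of $r$, such that whenever $\{x:Wx\le r\}$ is nonempty, every $x'$ lies within $C|(Wx'-r)_+|$ of it.

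Since $A$ is nonnegative with no zero column, $x\ge0$ and $Ax=p$ imply $|x|\le C|p|$. Hence $\phi$ is finite, and it is convex and $C|p|$-Lipschitz in $w$. In $p$ it is concave, positively homogeneous and, by Hoffman's bound, $C|w|$-Lipschitz. When $p$ lies outside the cone, we first project it onto the cone. This preserves the Lipschitz bounds.

The function $H$ is Lipschitz, and for $z\ge z'$,
$$
(z-z')/q_1\le H(\lambda,z)-H(\lambda,z')\le(z-z')/q_0. \tag{A.1}
$$

The admissible pairs form a weakly compact set, on which $\psi$ and $A\mu$ are continuous. Therefore $U$ is bounded, attained, and weakly upper semicontinuous.

### A.1 Proof of Proposition 2.1

Fix $P\in\mathcal P$ and let $\sigma=\sum_oP_o$. Every $\nu\ge0$ with $A\nu=P$ has a density with respect to $\sigma$. Optimizing that density at each $y$, using the first optimal basis in a fixed list, gives
$$
\Phi(\lambda,P)=\max_{\nu\ge0,\ A\nu=P}\{c\cdot m(\nu)-\lambda\cdot\nu([0,1])\}. \tag{A.2}
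$$
It follows that $F(\lambda,P)\ge U(P)$ for every $\lambda$.

For the reverse inequality, let $\mathcal D$ be the convex set of pairs $(\pi,\nu)$ with $\pi\in\Pi$, $\nu\ge0$ and $A\nu=P$. For such a pair, put $\delta=|\nu([0,1])-B\pi|_1$. We claim that some admissible pair in $\mathcal D$ lies within $C\delta$ of it, where measures are compared in total variation and $C$ does not depend on $P$.

Take any admissible $(\pi^*,\mu^*)\in\mathcal D$, and let $x^*$ and $x$ be the densities of $\mu^*$ and $\nu$. Let $\{\xi_k\}$ be a finite list containing nonzero generators of the intersection of $\ker A$ with each closed orthant. We can write, measurably,
$$
x^*(y)-x(y)=\sum_kt_k(y)\,\xi_k,\qquad t_k(y)\ge0,
$$
using at each $y$ only generators from one orthant. There is no cancellation in this sum, so $s_k^*=\int t_k\,d\sigma$ is finite.

For $0\le s\le s^*$, let $\nu^s$ have density $x+\sum_k(s_k/s_k^*)\,t_k\xi_k$, with $0/0=0$. Each coordinate lies between those of $x$ and $x^*$, so $\nu^s\ge0$. Also $A\nu^s=P$ and $\|\nu^s-\nu\|\le C|s|$. The pair $(\pi',\nu^s)$ is admissible if
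$$
0\le s\le s^*,\qquad \pi'\in\Pi,\qquad \nu([0,1])+\sum_ks_k\xi_k=B\pi'.
$$
This system has a fixed matrix and has the solution $(s^*,\pi^*)$. The point $(0,\pi)$ violates it by $\delta$. Hoffman's bound proves the claim.

Now let $\mathcal L(\pi,\nu)=c\cdot m(\nu)+h\cdot\pi-U(P)\,q\cdot\pi$. It is nonpositive at admissible pairs in $\mathcal D$. By the claim, $\mathcal L\le C_0\delta$ on all of $\mathcal D$, with $C_0$ independent of $P$. With $\Lambda=[-C_0,C_0]^J$, this says
$$
\sup_{\mathcal D}\ \min_{\lambda\in\Lambda}\big[\mathcal L(\pi,\nu)-\lambda\cdot\{\nu([0,1])-B\pi\}\big]\le0.
$$
The bracket is affine in $(\pi,\nu)$ and in $\lambda$. By the minimax theorem, one $\lambda\in\Lambda$ makes it nonpositive on all of $\mathcal D$. By (A.2), this $\lambda$ satisfies $F(\lambda,P)\le U(P)$. ∎

### A.2 Some lemmas

**Lemma A1.** *If $\lambda$ is flat, then $T(P)\le F(\lambda,P)$ for every $P\in\mathcal P$.*

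*Proof.* Put $f_j(y)=\phi(yc-\lambda,a_j)$ and $f=(f_1,\dots,f_J)$. Each $f_j$ is convex and Lipschitz, and $f_j(y)\ge c_jy-\lambda_j$. Flatness gives $\phi(yc-\lambda,Ax)=f(y)\cdot x$ for all $x\ge0$. Hence, for $P=A\mu$,
$$
\Phi(\lambda,P)=\sum_j\int f_j\,d\mu_j=f(0)\cdot\mu([0,1])+\int_0^1f'(t)\cdot\mu((t,1])\,dt. \tag{A.3}
$$
Splitting a vector of $\ker A$ into its positive and negative parts shows that $f(y)$ is orthogonal to $\ker A$. The same is then true of $f'(t)$ for almost every $t$.

Take $\pi\in\Pi_P$ and a measurable optimal solution $x(t)$ of (3.1) at $b_P(t)$. By orthogonality, we may replace $\mu([0,1])$ by $B\pi$, and $\mu((t,1])$ by $x(t)$, in (A.3).

Choose $y_j\in[0,1]$ with $\int_0^1x_j=(B\pi)_j\,y_j$. Since $f_j'$ is nondecreasing and $0\le x_j\le(B\pi)_j$, the integral $\int f_j'x_j$ is at least $(B\pi)_j\int_0^{y_j}f_j'$. Therefore
$$
\Phi(\lambda,P)\ge\sum_j(B\pi)_j\,f_j(y_j)\ge c\cdot\int_0^1x(t)\,dt-\lambda\cdot B\pi .
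$$
Thus $F(\lambda,P)\ge\int_0^1u(\pi,b_P(t))\,dt$ for every $\pi\in\Pi_P$. ∎

For the next lemma, fix a smooth function $\omega\not\equiv0$ supported in $(0,1)$, with $|\omega|\le1$ and $\int\omega=0$. When an interval $I$ is cut into $N$ equal parts, $\omega_i$ denotes $\omega$ carried to the $i$th part by an affine change of variable.

**Lemma A2.** *Suppose that (f) fails. Then there exist*

- *an admissible pair $(\pi^0,\mu^0)$ with a $C^\infty$ density,*
- *an interval $I$ on which this density is a constant vector $x>0$,*
- *a vector $v$ with $x\pm v\ge0$,*
- *a minimizer $\lambda^0$ in (2.1) for $P^0=A\mu^0$, and a constant $\kappa_*>0$,*

*with the following property. For each $N$ there are continuous functions $\kappa_1,\dots,\kappa_N$ on $\Lambda$ satisfying*
$$
0\le\kappa_i\le C/N,\qquad|\kappa_{i+1}-\kappa_i|\le C/N^2,\qquad\sum_i\kappa_i(\lambda^0)\ge\kappa_*.
$$
*For every $s\in[-1,1]^N$, the measure $\mu^s=\mu^0+v\sum_is_i\omega_i(y)\,dy$ is admissible with $\pi^0$, and uniformly in $\lambda\in\Lambda$,*
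$$
\Phi(\lambda,A\mu^s)=\Phi(\lambda,P^0)-\sum_i|s_i|\,\kappa_i(\lambda)+O(|s|_\infty/N). \tag{A.4}
$$

*Proof. Step 1: finitely many points detect nonlinearity.* For fixed $w$, write $\chi(x)=\phi(w,Ax)$. Let $e_j$ be the unit vectors of $\mathbb R^J$, and consider the segments
$$
x^j(r)=(1-r)\mathbf 1+re_j,\qquad-1\le r\le1.
$$

Suppose that $\chi$ is affine on each segment, and let $\zeta$ be a supergradient of $\chi$ at $\mathbf 1$. By homogeneity, $\zeta\cdot x-\chi(x)$ is nonnegative and vanishes at $\mathbf 1$. It is affine on each segment and zero at the midpoint, so it vanishes at each $e_j$. Concavity and homogeneity then give
$$
\chi(x)\ge\sum_jx_j\chi(e_j)=\zeta\cdot x\ge\chi(x).
$$
Thus $\chi$ is linear, and so is $\phi(w,\cdot)$.

For each linearly independent set of columns of $A$, the values of $r$ at which $Ax^j(r)$ lies in their cone form a closed interval, possibly empty. The endpoints of these intervals cut $[-1,1]$ into finitely many pieces, which do not depend on $w$. Inside a piece the set of feasible bases is constant, so $\chi(x^j(r))$ is a maximum of affine functions of $r$. It is also concave, hence affine.

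To each interior cut point $r$, attach $x=x^j(r)>0$ and a small positive multiple $v$ of $e_j-\mathbf 1$. This gives a finite list of pairs $(x,v)$ with $x\pm v\ge0$ such that, for all $w$ and $|t|\le1$,
$$
\phi\big(w,A(x+tv)\big)=\phi(w,Ax)+t\,\ell(w)-|t|\,\kappa(w). \tag{A.5}
$$
Here $\ell$ and $\kappa\ge0$ depend on the pair. Taking $t=\pm1$ shows that they are Lipschitz in $w$. If $\phi(w,\cdot)$ is not linear, then $\kappa(w)>0$ for some pair in the list.

*Step 2: choice of the base law.* Let $P^*=A\mu^*$ have no flat minimizer. There are admissible $\mu^{(k)}\to\mu^*$ weakly, with smooth positive densities, having the following property. For each listed pair, every interval of length $1/k$ in $[0,1]$ contains a subinterval on which the density equals $x$.

To construct them, mix $\mu^*$ with a small multiple of an admissible measure that has positive constant densities, and smooth the result while preserving masses. Then prescribe the density on finitely many intervals of very small total length. Restore the masses by a small smooth correction elsewhere.

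Let $\lambda^{(k)}$ be a minimizer for $A\mu^{(k)}$, and pass to a subsequence with $\lambda^{(k)}\to\lambda\in\Lambda$. If $\lambda$ were flat, (A.3) would make $F(\lambda,A\mu)$ weakly continuous in $\mu$. Since $F$ is Lipschitz in $\lambda$ uniformly over $\mathcal P$, upper semicontinuity of $U$ would then give
$$
F(\lambda,P^*)=\lim_kF(\lambda^{(k)},A\mu^{(k)})=\lim_kU(A\mu^{(k)})\le U(P^*).
$$
This contradicts the choice of $P^*$.

Hence $\kappa(y_0c-\lambda)>0$ for some $y_0$ and some listed pair. For large $k$, the function $\kappa(yc-\lambda^{(k)})$ is bounded away from zero on a fixed neighbourhood of $y_0$. That neighbourhood contains an interval $I$ on which the density of $\mu^{(k)}$ is $x$. Fix such a $k$, and take $\mu^0=\mu^{(k)}$ and $\lambda^0=\lambda^{(k)}$.

*Step 3: expansion.* The measure $\mu^s$ is nonnegative and has the same masses as $\mu^0$. Put
$$
\kappa_i(\lambda)=\int\kappa(yc-\lambda)\,|\omega_i(y)|\,dy.
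$$
The stated bounds follow from Step 2 and the Lipschitz property of $\kappa$. Now integrate (A.5) over $I$ with $t=\sum_is_i\omega_i(y)$. Since $\ell$ is Lipschitz and $\int\omega_i=0$, each term $\int\ell(yc-\lambda)\,\omega_i(y)\,dy$ is $O(N^{-2})$. This gives (A.4). ∎

**Lemma A3.** *Let $\mu$ and $\mu'$ be admissible. Fix a finite partition of $[0,1]$ into intervals of positive length at most $\delta$.*

- *(i) If $\mu_1,\dots,\mu_J$ are mutually singular, then $V(\mu)=U(A\mu)$.*
- *(ii) If $\mu$ and $\mu'$ give the same mass vector to each interval, then $|V(\mu)-V(\mu')|\le C\delta$.*
- *(iii) If $\bar\mu$ spreads the mass of $\mu$ uniformly within each interval, then $U(A\mu)\le U(A\bar\mu)+C\delta$.*

*Proof.* For (i), take any admissible $\nu$ with $A\nu=A\mu$. Its restrictions to disjoint sets carrying the $\mu_j$ give a decomposition as in the definition of $V$.

For (ii), take a decomposition $(\nu^j)$ for $\mu$. On each interval $I$ with $\mu_j(I)>0$, replace $\nu^j$ by $\nu^j(I)\,\mu_j'(\cdot\cap I)/\mu_j(I)$. If $\mu_j(I)=0$, then $\nu^j(I)=0$ already. The result is a decomposition for $\mu'$ with the same masses, and its first moments differ by at most $C\delta$. Now exchange the roles of $\mu$ and $\mu'$.

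For (iii), spread an optimizer for $A\mu$ in the same way as $\mu$. ∎

The last lemma uses the change of measure of Wu and Yang (2016). Priors of this kind also appear in Han, Jiao and Mukherjee (2020).

**Lemma A4.** *For each integer $L\ge1$ there are two laws for a variable $\tau\in[-1,1]$, with expectations $E_0$ and $E_1$, whose first $L$ moments agree and which satisfy*
$$
E_0\tau^2=E_1\tau^2=\frac1{36L^2},\qquad E_1|\tau|-E_0|\tau|\ge\frac1{24L}.
$$

*Proof.* Let $\rho=1/(36L^2)$. Suppose that a polynomial $Q$ of degree at most $L$ is within $1/8$ of $\sqrt{\rho/t}$ on $[\rho,1]$. Then $Q(\rho)-Q(4\rho)\ge1/4$, so $\max|Q'|\ge1/(12\rho)=3L^2$. Markov's polynomial inequality gives
$$
\max|Q'|\le\frac{2L^2}{1-\rho}\max|Q|\le\frac{2L^2}{1-\rho}\cdot\frac98<3L^2,
$$
a contradiction.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\gamma_0,\gamma_1$ on $[\rho,1]$ whose first $L$ moments agree and for which $\int\sqrt{\rho/t}\;d(\gamma_1-\gamma_0)\ge1/4$.

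For $b=0,1$, give $\tau^2$ the measure $(\rho/t)\,\gamma_b(dt)$, with the remaining mass at zero, and give $\tau$ a fair sign. Odd moments vanish. For $k\ge1$,
$$
E_b\tau^{2k}=\rho\int t^{k-1}\,d\gamma_b,\qquad E_b|\tau|=\sqrt\rho\int\sqrt{\rho/t}\;d\gamma_b.
$$
The claims follow. ∎

### A.3 Proof of Theorem 3.1

Lemma A1 and $T\ge U$ show that (f) implies (a). Theorem 5.1 shows that (a) implies (b). Plainly (b) implies both (c) and (d). By Theorem 5.2, (c) implies (e). By Theorem 5.3, (d) implies (f), because $\beta/(2\beta+1)<1/2$.

It remains to show that (e) implies (f). Suppose that (f) fails, and apply Lemma A2 with $s=(1,\dots,1)$. The measures $\mu^s$ and $\mu^0$ give the same masses to the intervals of a partition of mesh at most $1/N$. Lemma A3(ii), (A.4) and (A.1) give
$$
V(\mu^0)\le V(\mu^s)+\frac CN\le F(\lambda^0,A\mu^s)+\frac CN\le U(P^0)-\frac{\kappa_*}{q_1}+\frac{C'}N .
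$$
Letting $N\to\infty$ yields $\Gamma\ge\kappa_*/q_1>0$. ∎

### A.4 Proof of Proposition 3.1

The number $\Gamma$ is the supremum of $\psi(\pi',\nu)-V(\mu)$ over admissible $(\pi,\mu)$ and $(\pi',\nu)$ with $A\mu=A\nu$. Let $(x^r,z^r)$, $r\le r_0$, generate the cone in the statement. Decomposing densities pointwise gives finite measures $\sigma_r\ge0$ with
$$
(\mu,\nu)=\sum_r(x^r,z^r)\,\sigma_r.
$$
Move the mass of each nonzero $\sigma_r$ to its mean $y_r$, and call the result $(\tilde\mu,\tilde\nu)$. Masses and first moments are unchanged, and $A\tilde\mu=A\tilde\nu$.

A decomposition for $V(\tilde\mu)$ has terms $k_j(y)\,\tilde\mu_j(dy)$, where $k_j(y)\ge0$ and $Ak_j(y)=a_j$. The measures $\sum_rk_j(y_r)\,x_j^r\,\sigma_r$ then form a decomposition for $V(\mu)$ with the same masses and first moments. Thus $V(\tilde\mu)\le V(\mu)$, which proves the first claim.

With at most $r_0$ support points, "$\Gamma=0$" is a first-order statement about finitely many real variables. It is decidable by the Tarski–Seidenberg theorem. ∎

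### A.5 Proof of Theorem 4.1

Choose one column $\bar a_r$ in each direction. Every $p$ in the cone has a unique expansion $p=\sum_rt_r(p)\,\bar a_r$, with $t_r$ linear and nonnegative. The program defining $\phi$ separates over directions, so $\phi(w,p)=\sum_rt_r(p)\,\phi(w,\bar a_r)$. Hence every $\lambda$ is flat, and (f) holds. ∎

### A.6 Proof of Theorem 4.2

The components are the pairs $(g,d)$ with $d$ in the range of $g$. Put $\mu_{\cdot d}=\sum_g\mu_{(g,d)}$. After the unrevealed outcomes are set to their extreme values, the target is
$$
\psi(\mu)=\sum_d\Big[\alpha_d^+-\int(\alpha_d^+-\alpha_dy)\,\mu_{\cdot d}(dy)\Big], \tag{A.6}
$$
and the integrands are nonnegative.

Let $(\nu^j)$ be a decomposition for $V(\mu)$. For $j=(g,d)$, choose $z$ with $g(z)=d$. Row $(z,d)$ of $A\nu^j=a_j\mu_j$ reads
$$
\sum_{g':\,g'(z)=d}\nu^j_{(g',d)}=\mu_j .
$$
Hence $\nu^j_{\cdot d}\ge\mu_j$, and summing over $g$ gives $\nu_{\cdot d}\ge\mu_{\cdot d}$. By (A.6), $\psi(\nu)\le\psi(\mu)$. Thus $V(\mu)=\psi(\mu)$, and
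$$
\Gamma=\sup\{\psi(\nu)-\psi(\mu):\ \mu,\nu\text{ admissible},\ A\mu=A\nu\}.
$$

If (4.1) holds, then $\mu_{\cdot d}=\sum_zw_{zd}\Pr(Y\in\cdot\,,\,D=d\mid Z=z)$ whenever $\alpha_d\ne0$. This gives (4.2) and $\Gamma=0$.

Suppose instead that (4.1) has no solution for some $d$ with $\alpha_d\ne0$. By linear algebra, some $v\in\ker A$ is supported on the components $(g,d)$ and has $\mathbf 1\cdot v\ne0$. Take an admissible $\mu$ whose components all have atoms at $0$ and $1$. For small $\varepsilon>0$, add $\varepsilon v$ to the atom at $1$ and subtract it from the atom at $0$. The result is admissible and has the same observed law, while $\psi$ changes by $\varepsilon\alpha_d\,\mathbf 1\cdot v\ne0$. So $\Gamma>0$.

For the last claim, split the instrument values into two nonempty sets. Let half the subjects take treatment exactly on the first set, and half exactly on the second. Let every observed treated outcome be $0$ and every observed untreated outcome be $1$. Then (A.6) equals $-1$.

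A population of half always-takers and half never-takers produces the same law, and (A.6) then equals $0$. Hence $\Gamma\ge1$. All effects compatible with a given law lie in Manski's interval of length one, so $\Gamma\le1$. ∎

### A.7 Proof of Theorem 5.1

Let $\delta_n=\sup_{t\le1}|b_{\mathbb P_n}(t)-b_P(t)|_\infty$, where negative $t$ accounts for the total masses. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\delta_n\le Cn^{-1/2}$. The true proportions and tail probabilities are feasible with tolerance $\delta_n$, so $\hat\delta\le\delta_n$.

The triples $(\pi,b,\delta)$ at which the relaxed program (3.1) is feasible form a polyhedron, being the projection of one. Hence the set of $\pi$ allowed in $T_\delta(P')$, for any law $P'$, has the form $\{\pi:W\pi\le r(P',\delta)\}$ with $W$ fixed. Each coordinate of $r$ is an infimum, over a fixed set of thresholds, of a fixed affine function of $(b_{P'}(t),\delta)$. Therefore
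$$
|r(\mathbb P_n,\hat\delta)-r(P,0)|\le C\delta_n .
$$

Both sets of proportions are nonempty, so by Hoffman's bound their Hausdorff distance is at most $C\delta_n$. A second application of that bound shows that the value of the relaxed program is Lipschitz in $(\pi,b,\delta)$, over feasible triples with $\pi\in\Pi$. Integrating over $t$ gives $|\hat T-T(P)|\le C\delta_n$. ∎

### A.8 Proof of Theorem 5.2

Cut $[0,1]$ into $N$ equal intervals. For admissible $\mu$, let $P=A\mu$ and $\bar P=A\bar\mu$, with $\bar\mu$ as in Lemma A3(iii).

*Upper bound.* Lemma A3 gives
$$
U(\bar P)-\Gamma-\frac CN\le V(\bar\mu)-\frac CN\le V(\mu)\le U(P)\le U(\bar P)+\frac CN .
$$
Substituting the empirical histogram in (2.1) estimates $U(\bar P)$ with expected error at most $C\sqrt{N/n}$, because $\phi$ and $H$ are Lipschitz. Subtract $\Gamma/2$ from this estimate and take $N=\lceil n^{1/3}\rceil$.

*Lower bound.* For each component $j$ and each interval $I$, draw $r$ independent uniform points in $I$, and give each of them mass $\mu_j(I)/r$. This defines a random admissible $\mu'$ whose components are almost surely mutually singular. By Lemma A3,
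$$
U(A\mu')\le V(\mu)+C/N,\qquad U(\bar P)\ge U(P)-C/N.
$$

An observation from $A\mu'$ selects a cell and one of the random points. Unless the same point is selected twice, $n$ observations can be coupled to equal an independent sample from $\bar P$. The mixture law of the sample is therefore within $n^2/r$ of $\bar P^{\otimes n}$ in total variation.

For any numbers $u_0,u_1$ we have $(u_1-\hat U)_++(\hat U-u_0)_+\ge u_1-u_0$. Integrating over the common part of the two sample laws gives, for $r>n^2$,
$$
2R_n\ge(1-n^2/r)\,\{U(P)-V(\mu)-2C/N\}.
$$
Let $r\to\infty$ and $N\to\infty$, and take the supremum over $\mu$. ∎

### A.9 Proof of Theorem 5.3

It suffices to consider large $n$. Throughout, $N=\lceil(n\log n)^{1/(2\beta+1)}\rceil$, so the claimed rate has the order of both $N^{-\beta}$ and $\sqrt{N/(n\log n)}$.

**Upper bound.**

*Step 1: projection.* Cut $[0,1]$ into $N$ equal intervals $I_i$. Let $\ell_{ik}$, $0\le k<\beta$, be the Legendre polynomials on $I_i$, orthonormal for $N\,dy$. Let $\theta_i\in\mathbb R^{K\beta}$ be the vector of means of the statistics
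$$
N\,\ell_{ik}(Y)\,1(Y\in I_i,\ O=o).
$$
Densities in the Sobolev ball are uniformly bounded. These statistics are therefore bounded by $CN$ and have second moments at most $CN$.

Let $p_{i,\theta}$ be the vector of polynomials on $I_i$ with coefficients $\theta$, and put
$$
\Psi_{i\lambda}(\theta)=N\int_{I_i}\phi\big(yc-\lambda,p_{i,\theta}(y)\big)\,dy .
$$
These functions are Lipschitz in $\theta$, uniformly in $i$ and $\lambda\in\Lambda$. Piecewise polynomial projection has $L_2$ error $O(N^{-\beta})$ on the Sobolev ball, so
$$
\sup_{\lambda\in\Lambda}\Big|\Phi(\lambda,P)-\frac1N\sum_i\Psi_{i\lambda}(\theta_i)\Big|\le CN^{-\beta}. \tag{A.7}
$$

*Step 2: pilot estimate and approximation.* Let $\tilde\theta_i$ be the empirical means from the first half of the sample. Put $\Delta=C_1\sqrt{N\log n/n}$. By Bernstein's inequality, $C_1$ can be chosen so that $\max_i|\tilde\theta_i-\theta_i|_\infty\le\Delta$ with probability at least $1-1/n$. Condition on a pilot sample with this property.

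Let $L=\lfloor\eta\log n\rfloor$, where $\eta\in(0,1]$ is chosen in Step 3. Jackson's theorem, applied coordinatewise, approximates a 1-Lipschitz function on a cube of fixed dimension within $C/L$ by a polynomial of total degree at most $L$ (DeVore and Lorentz, 1993). It provides such polynomials $Q_{i\lambda}$ with
$$
\big|\Psi_{i\lambda}(\tilde\theta_i+\Delta z)-\Psi_{i\lambda}(\tilde\theta_i)-\Delta\,Q_{i\lambda}(z)\big|\le C\Delta/L\qquad(|z|_\infty\le1). \tag{A.8}
$$
They are uniformly bounded on the cube. Expanding them in Chebyshev polynomials shows that their monomial coefficients are at most $C^L$ in absolute value.

*Step 3: unbiased estimation.* From the second half of the data, take $L$ disjoint samples whose sizes are independent Poisson variables with mean $n/(4L)$. The data run out with exponentially small probability. We will truncate the final estimate to the range of $\psi$, so we may argue as if the data never run out.

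Let $\hat\theta_i^{(l)}$ be $4L/n$ times the sum of the statistics of Step 1 over sample $l$. These vectors are independent over $(i,l)$ and unbiased for $\theta_i$. Their coordinates have variance at most $CNL/n\le C\Delta^2$. Thus
$$
z_i^{(l)}=(\hat\theta_i^{(l)}-\tilde\theta_i)/\Delta
$$
has bounded second moments, and its mean $z_i=(\theta_i-\tilde\theta_i)/\Delta$ lies in the cube.

In each monomial of $Q_{i\lambda}$, take the $l$th factor from $z_i^{(l)}$, and call the result $\hat Q_{i\lambda}$. Then $E\hat Q_{i\lambda}=Q_{i\lambda}(z_i)$. There are at most $C^L$ monomials, and each has second moment at most $C^L$. Hence, on a $1/n$-net $\Lambda_n\subset\Lambda$ of size $O(n^J)$,
$$
E\max_{\lambda\in\Lambda_n}\hat Q_{i\lambda}^2\le C_2^L,
$$
where $C_2$ does not depend on $\eta$.

Nemirovski's inequality (Dümbgen et al., 2010) states that independent random vectors $X_i\in\mathbb R^k$ satisfy
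$$
E\Big|\sum_i(X_i-EX_i)\Big|_\infty^2\le C\log(2k)\sum_iE|X_i|_\infty^2,
$$
with an absolute constant $C$. It gives
$$
E\max_{\lambda\in\Lambda_n}\Big|\frac\Delta N\sum_i(\hat Q_{i\lambda}-E\hat Q_{i\lambda})\Big|\le C\,C_2^{L/2}\,\frac{\log n}{\sqrt n}. \tag{A.9}
$$
Choose $\eta$ so that $\eta\log C_2<1/(2\beta+1)$. Then (A.9) is $o(N^{-\beta})$.

Finally, let $\hat U$ be
$$
\min_{\lambda\in\Lambda_n}H\Big(\lambda,\ \frac1N\sum_i\big\{\Psi_{i\lambda}(\tilde\theta_i)+\Delta\,\hat Q_{i\lambda}\big\}\Big),
$$
truncated to the range of $\psi$. By (2.1) and (A.7)–(A.9), its risk is at most $C(N^{-\beta}+\Delta/L+1/n)=O(N^{-\beta})$.

**Lower bound.** Suppose that (f) fails, and use the objects of Lemma A2. Now put
$$
L=\lceil4\log n\rceil,\qquad\varepsilon^2=\frac{NL}{12n}.
$$
Then $\varepsilon\to0$ and $\varepsilon/L\asymp N^{-\beta}$. Under prior $b\in\{0,1\}$, draw $\tau_1,\dots,\tau_N$ independently from law $b$ of Lemma A4. Let $P=A\mu^s$, with $s_i=\varepsilon\tau_i$.

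*Step 1: the priors concentrate on a Sobolev ball.* The squared Sobolev norm of the perturbation is at most $C\varepsilon^2N^{2\beta-1}\sum_i\tau_i^2$. By Chebyshev's inequality, $\sum_i\tau_i^2\le N/(18L^2)$ with probability tending to one. On this event the norm is bounded by a constant. Since $P^0$ is smooth, there is a fixed $M_0$ such that $P$ lies in the ball of radius $M_0$ with probability tending to one.

*Step 2: the sharp bounds separate.* Put $\bar\kappa=\sum_i\kappa_i$ and $t_b=\varepsilon E_b|\tau|>0$, and define
$$
f(t)=\min_{\lambda\in\Lambda}H\big(\lambda,\ \Phi(\lambda,P^0)-t\,\bar\kappa(\lambda)\big).
$$
Summation by parts and Kolmogorov's maximal inequality give, under prior $b$,
$$
\sup_\lambda\Big|\sum_i(|\tau_i|-E_b|\tau|)\,\kappa_i(\lambda)\Big|
\le\frac CN\max_{k\le N}\Big|\sum_{i\le k}(|\tau_i|-E_b|\tau|)\Big|=O_p(N^{-1/2}).
$$
By (2.1) and (A.4), it follows that $U(P)=f(t_b)+O_p(\varepsilon N^{-1/2})$.

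Evaluating at $\lambda^0$ and using (A.1) gives $f(t_0)\le f(0)-t_0\kappa_*/q_1$. If $\lambda'$ attains $f(t_0)$, then also $f(t_0)\ge f(0)-t_0\bar\kappa(\lambda')/q_0$. Hence $\bar\kappa(\lambda')\ge\kappa_*q_0/q_1$. Using $\lambda'$ at $t_1$ now gives
$$
f(t_0)-f(t_1)\ge\frac{\kappa_*q_0}{q_1^2}\,(t_1-t_0)\ge\frac{\kappa_*q_0}{q_1^2}\cdot\frac{\varepsilon}{24L}. \tag{A.10}
$$
The random error $O_p(\varepsilon N^{-1/2})$ is of smaller order than this gap.

*Step 3: the two mixtures cannot be distinguished.* Since $\int\omega_i=0$, the probability of the $i$th part of $I$ does not depend on $\tau$, and it is at most $1/N$. The law outside $I$ does not depend on $\tau$ either.

Condition on which observations fall in each part, and let $n_i$ be the counts. Under either mixture the parts are then independent. Given $\tau_i$, the likelihood ratio of part $i$ with respect to $P^0$ is
$$
\prod_{l=1}^{n_i}(1+\varepsilon\tau_i\xi_l),\qquad\xi_l=\omega_i(Y_l)\,\frac{(Av)_{O_l}}{(Ax)_{O_l}} .
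$$
Under $P^0$, the $\xi_l$ are independent and centred. They are bounded by one because $x\pm v\ge0$.

Expand the product and average over $\tau_i$. The terms of degree at most $L$ agree under the two priors, and products over distinct sets of indices are orthogonal. By the Cauchy–Schwarz inequality, the conditional total variation distance in part $i$ is at most
$$
\Big\{\sum_{k>L}\binom{n_i}{k}\varepsilon^{2k}\Big\}^{1/2}.
$$
We have $E\binom{n_i}k\le(n/N)^k/k!$, and $(L/12)^k/k!\le4^{-k}$ for $k>L$. The total variation distance between the two mixtures is therefore at most $N2^{-L}$, which tends to zero.

Comparing an estimator with $\{f(t_0)+f(t_1)\}/2$ gives a test between the two priors. By Step 3, its two error probabilities sum to at least $1-o(1)$. By Steps 1 and 2, there is then a law in the ball of radius $M_0$ at which the estimator errs by at least a quarter of the gap in (A.10), with probability at least $1/2-o(1)$. Hence $R_n(\beta,M)$ is at least a positive multiple of $(n\log n)^{-\beta/(2\beta+1)}$ for every $M\ge M_0$. ∎
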